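# Online Markov Decision Processes with Aggregate Bandit Feedback and Few Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online finite-horizon Markov Decision Processes with adversarial losses and unknown dynamics, where an episode reveals only its total loss and the learner may record the trajectory in at most $m$ of the $K$ episodes. Existing algorithms for general MDPs either record every trajectory or have regret exponential in the horizon $H$. Our main result is a polynomial-time algorithm with regret
$$\widetilde O\big(H^2|S|\sqrt{|A|K}+\mathrm{poly}(H,|S|,|A|)\,K/m\big).$$
The first term is optimal for $m\le K/|S|$, even with known dynamics. The rate $K/m$ is optimal once $H$ is logarithmic in $K$. Thus, up to polynomial factors, $\sqrt K$ trajectories are necessary and sufficient for $\sqrt K$ regret.

The proof is a reduction to *Multiplicatively Distorted MDPs*, in which no trajectory is ever seen and the learner's model of the dynamics is wrong by a persistent factor. We show that any constant factor permits $\widetilde O(\sqrt K)$ regret, and that a factor of $1+1/\mathrm{poly}$ permits the regret of an exact model.

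## 1 Introduction

In many uses of reinforcement learning, a policy is deployed for an episode and is judged by one number. Efroni et al. (2021) modeled this situation for stochastic losses. Cohen et al. (2021) showed that $\sqrt K$ regret is achievable efficiently even when the losses are adversarial and the dynamics are unknown. In both works, however, the learner also receives the entire trajectory of every episode.

This paper asks how many of those trajectories are needed. The question arises whenever a policy runs where logging is expensive or intrusive, such as on a user's device. Some trajectories are indispensable: Zhuo et al. (2026) proved that without any, the regret can be exponential in the horizon.

Existing analyses suggest that almost all are needed. From $m$ trajectories one learns the dynamics to within $m^{-1/2}$. In the Distorted Linear Bandits framework of Cohen et al., this error separates the intended occupancy measure from the realized one. It is charged in every episode, for a total of $K/\sqrt m$. This is of order $\sqrt K$ only when $m$ is of order $K$.

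We show that the true price is $K/m$. A transition that has been observed polynomially many times is known to within a small *relative* error, and the remaining transitions have total probability of order $1/m$. It therefore suffices to remove the cost of relative error. The difficulty is that this error does not shrink with time. It biases every loss estimate, and the bias changes with the learner's policy.

We give two algorithms that overcome it. Both divide time into epochs, so that the bias does bounded damage in each epoch, and both earn enough negative regret in each completed epoch to pay for that damage. The first freezes the policy used to reach the states it examines, and tolerates any constant distortion. The second lets the policy move continuously and attains the optimal regret. Its analysis shows that the bias accumulates only when the loss estimates have trends on some time scale, in which case betting on those trends is profitable.

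### 1.1 Summary of Contributions

- We give an efficient algorithm with regret $\widetilde O(H^2|S|\sqrt{|A|K}+\mathrm{poly}\cdot K/m)$ from $m$ trajectories.
- We prove lower bounds for both terms. The minimax regret is $\widetilde\Theta(H^2|S|\sqrt{|A|K})$ throughout the range $\mathrm{poly}\cdot\sqrt K\le m\le K/|S|$.
- We show that a model that is correct up to a constant factor replaces the trajectories entirely. In particular, none are needed when all states are reachable under all policies.
- We show that the error of a simulator enters the regret only through its square.

Section 3 states the results and describes the reduction. Section 4 presents and analyzes the two algorithms.

### 1.2 Additional Related Work

With all trajectories observed, Lancewicki and Mansour (2025) obtained regret $\widetilde\Theta(H^2\sqrt{|S||A|K})$ for known dynamics and $\widetilde O(H^3|S|\sqrt{|A|K})$ for unknown dynamics. Our leading term is smaller than the latter by a factor of $H$, although we see a vanishing fraction of the trajectories. Ito et al. (2025) proved best-of-both-worlds bounds, and Liu et al. (2026) treated linear MDPs. These algorithms use the visited states in every episode, as do recent algorithms for per-step feedback (Li and Tsuchiya, 2026; Levy et al., 2026).

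With no trajectories and stochastic losses, Zhuo et al. (2026) proved an upper bound of roughly $(|S||A|)^H\sqrt K$ and a lower bound of roughly $|A|^{H/2}\sqrt K$. We know of no earlier result between the two extremes. Label-efficient prediction (Cesa-Bianchi et al., 2005) instead limits observations of the losses, and there $K/\sqrt m$ is optimal.

We use several existing ideas.

- Multiplicatively accurate models that drop rare transitions appear in Qiao et al. (2022) and Zhang et al. (2022).
- Our bonuses play the role of the increasing learning rates of Lee et al. (2020) and Cohen et al. (2021); see also Zimmert and Lattimore (2022).
- Negative regret pays for restarts in Hazan and Li (2016) and Bubeck et al. (2017).
- Our first algorithm combines per-state learners (Even-Dar et al., 2009), fixed roll-ins (Bagnell et al., 2003) and regret matching (Hart and Mas-Colell, 2000).
- Our second uses a score-function estimator (Williams, 1992), a trajectory-free analogue of the advantage estimator of Ito et al. Its analysis uses dyadic summation in the style of Young (1936), and the principle that a trader profits from an overly regular path (Vovk, 2008).

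## 2 Preliminaries

Products and quotients of vectors are coordinatewise, $x\cdot y$ is the inner product, and $\|\cdot\|$ is the Euclidean norm. We write $x^{\pm}=\max\{\pm x,0\}$, and $\mathbb E_k$ for expectation given everything before episode $k$.

**Finite-Horizon MDPs.** An MDP has states $S$, actions $A$, horizon $H$, start state $s_1$, transition function $P$ and losses $\ell(h,s,a,s')\in[0,1]$. We call $v=(h,s)$ a *node* of layer $h$ and $e=(v,a)$ a *pair*. For $h<H$ we call $(e,s')$ an *edge*; its probability is $P(s'\mid e)$. Let $N=H|S|$ and $n=N|A|$. Policies are Markov unless stated otherwise, and $V(\pi)$ is the expected total loss of $\pi$.

**Occupancy Measures.** Let $x^\pi(v)$ be the probability that $\pi$ visits $v$, and let $x^\pi(v,a)=x^\pi(v)\pi(a\mid v)$. As a vector, $x^\pi$ is indexed by pairs. The advantage $\Delta^\pi(v,a)$ is the expected loss-to-go from playing $a$ at $v$ and then following $\pi$, minus that of following $\pi$ from $v$. The performance difference lemma (Kakade and Langford, 2002) states that
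$$V(\pi')-V(\pi)=x^{\pi'}\cdot\Delta^\pi,\qquad\text{where}\quad\sum_a\pi(a\mid v)\Delta^\pi(v,a)=0. \tag{1}$$
In particular, if $\pi'$ differs from $\pi$ only at $v$, then
$$V(\pi')-V(\pi)=x^\pi(v)\sum_a\pi'(a\mid v)\Delta^\pi(v,a). \tag{2}$$

A *model* is a transition function $\hat P$ whose rows sum to at most one. Its occupancy measures $\hat x^\pi$ form a polytope $\mathcal X$, defined by the usual flow equations. We discard the nodes that no policy reaches under $\hat P$. Then $\mathcal X$ contains positive points, and each positive $y\in\mathcal X$ equals $\hat x^\pi$ for the policy $\pi(a\mid v)\propto y(v,a)$, which we call *the policy of* $y$.

**Follow the Regularized Leader with the Log Barrier.** Define
$$y(\Theta)=\arg\min_{y\in\mathcal X}\Big\{\Theta\cdot y-\sum_e\log y(e)\Big\}.$$
The following standard facts are proved in Appendix B.

**Lemma 1.**

(a) If $y=y(\Theta)$ and $\|y\lambda\|\le1/4$, then $\|y(\Theta+\lambda)/y-1\|\le2\|y\lambda\|$.

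(b) Let $y_t=y(\lambda_1+\dots+\lambda_{t-1})$, and suppose that $\|y_t\lambda_t\|\le1/4$ for all $t$. Then every $\hat u\in\mathcal X$ with $\hat u\ge y(0)/T$ satisfies
$$-\sum_t\hat u\cdot\lambda_t\le n\log T+\sum_t\big(2\|y_t\lambda_t\|^2-y_t\cdot\lambda_t\big).$$

## 3 Setup and Overview of Results

### 3.1 Online MDPs with a Trajectory Budget

An oblivious adversary fixes $P$ and loss functions $\ell_1,\dots,\ell_K$, where $K\ge2$. None of these is known to the learner. Before episode $k$, the learner submits a policy and decides whether to *record* the episode. It then observes the total loss $L_k\in[0,H]$. It observes the trajectory only if the episode is recorded, and it may record at most $m$ episodes.

A submitted policy may depend on the history within its episode, but it passes no other information back to the learner. Our algorithm uses one bit of such memory, and our lower bounds allow any amount. Writing $V_k$ for the expected loss under $\ell_k$, we define
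$$\mathrm{Reg}(\pi)=\sum_k\big(V_k(\text{policy submitted in episode }k)-V_k(\pi)\big),\qquad\mathrm{Reg}_K=\max_\pi\mathrm{Reg}(\pi).$$

**Theorem 2.** There is $Q=\mathrm{poly}(H,|S|,|A|,\log K)$ such that, for every $1\le m\le K$, a polynomial-time algorithm guarantees
$$\mathbb E[\mathrm{Reg}_K]\le O\big(H^2|S|\sqrt{|A|K}\log K\big)+Q\,\frac Km.$$
It records only an initial run of at most $\min\{m,Q\sqrt K\}$ episodes.

**Theorem 3.** Let $H,|A|\ge2$ and $m\ge1$. For every algorithm:

(i) If $m\le K/|S|$ and $K\ge H^2|S|^2|A|$, some instance has $\mathbb E[\mathrm{Reg}_K]=\Omega(H^2|S|\sqrt{|A|K}/\log K)$. This holds even if $P$ is known.

(ii) If $|S|\ge2$ and $|A|^{H-1}\ge K$, some instance has $\mathbb E[\mathrm{Reg}_K]\ge K/(512m)$.

Consequently, for $m=K^c$ with $c\in[0,1]$, the best exponent of $K$ in a bound that is polynomial in $H,|S|,|A|,\log K$ is exactly $\max\{1/2,1-c\}$. The polynomial $Q$ is large, and we have not optimized it. We do not claim that the leading coefficient is optimal for $m>K/|S|$.

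### 3.2 Multiplicatively Distorted MDPs (MDM)

In this setting no episode is recorded. Besides the nodes $[H]\times S$, the MDP may have *passive* nodes, at which only one action is available. Their advantages are zero, so (1) and (2) hold with vectors indexed by the original pairs. The learner is given a model $\hat P$ on $[H]\times S$ and a number $\kappa\ge1$ such that
$$\kappa^{-1}\hat x^\pi\le x^\pi\le\kappa\,\hat x^\pi\qquad\text{for all policies }\pi. \tag{3}$$
The game lasts at most $T$ episodes, where $T\ge2$. Set
$$D=\lceil\log_2T\rceil+1,\qquad\alpha=\frac1{512DNn},\qquad\varepsilon_T=\frac{\alpha}{6H}.$$

**Theorem 4.** The MDM setting admits polynomial-time algorithms with expected regret

(i) $O(\kappa^3H^3|S|^{3/2}|A|\sqrt T\log T)$, for every $\kappa$;

(ii) $O(H^2|S|\sqrt{|A|T}\log T)$, if $\kappa\le1+\varepsilon_T$.

This has two consequences for learning with no trajectories.

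**Corollary 5.** Let $m=0$.

(a) Suppose that every policy visits every node of layers $2,\dots,H$ with probability at least a known $p_0>0$. Then regret $\widetilde O(p_0^{-3}H^3|S|^{3/2}|A|\sqrt K)$ is achievable with no other knowledge of $P$.

(b) Suppose that the learner has a simulator $\hat P$ with $|\sqrt{\hat P}-\sqrt P|\le\xi$ on every edge, for a known $\xi$. Then regret $\widetilde O(H^2|S|\sqrt{|A|K}+\mathrm{poly}(H,|S|,|A|)\,\xi^2K)$ is achievable.

### 3.3 The Reduction

We keep an edge once it has been observed often enough to be known to a small relative error. The model $\hat P$ gives kept edges their empirical probabilities and all other edges probability zero.

We *truncate* every policy: after traversing an edge that is not kept, it plays a fixed action until the episode ends. Truncated policies are the policies of an MDP in which such edges lead to passive copies of the nodes. This MDP satisfies (3), so it is an MDM instance. Truncating the comparator costs at most $H$ per episode, times the probability that it leaves the kept edges.

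Exploring for $m$ episodes makes this probability $\mathrm{poly}/m$. Together with Theorem 4, this already gives regret $\mathrm{poly}\cdot\widetilde O(\sqrt K+K/m)$.

The optimal leading coefficient requires one more step, because pure exploration is itself too costly. We explore briefly, and then refine the model layer by layer while running the algorithm of Section 4.2. If that algorithm seldom visits the comparator's pairs, it has negative regret against the comparator. This pays for the comparator's missing edges for the rest of the game. The details are in Appendices A and B.

## 4 Algorithms for Multiplicatively Distorted MDPs

This section proves Theorem 4. For values of $T$ below the thresholds in Theorems 6 and 7, the trivial bound $HT$ suffices.

Fix a comparator $\pi$, let $\pi_0$ be the policy of $y(0)$, and put
$$u=(1-\tfrac1T)x^\pi+\tfrac1Tx^{\pi_0},\qquad\hat u=(1-\tfrac1T)\hat x^\pi+\tfrac1T\hat x^{\pi_0}.$$
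Then $\hat u\ge y(0)/T$ and $\kappa^{-1}\hat u\le u\le\kappa\hat u$. Both algorithms maintain a base policy $\pi_k$ and submit random modifications of it. Let $\Delta_k$ be the advantage of $\pi_k$ under $\ell_k$. By (1),
$$\sum_k\big(V_k(\pi_k)-V_k(\pi)\big)\le H-\sum_ku\cdot\Delta_k. \tag{4}$$

From the total loss alone, we can estimate $\Delta_k(e)$ multiplied by the true probability of visiting $e$. We can divide only by the modeled probability. The two algorithms differ in how they control the ratio of these probabilities over time.

### 4.1 Simple Approach via Frozen Roll-ins

The first algorithm reaches the nodes it examines with a policy $\rho$ that is fixed throughout an epoch. The unknown ratio is then constant within the epoch.

> **Algorithm 1: MDM via Frozen Roll-ins**
>
> Set $\eta=1/(\kappa^5H^2\sqrt{|S|T})$ and $\Theta=0$. At the start of epoch $j$, set $y_j=y(\Theta)$, let $\rho$ be its policy, and set $W=0$. In each episode $k$:
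>
> 1. Let $\pi_k(a\mid v)\propto\rho(a\mid v)W^-(v,a)$, using the uniform distribution if $W^-(v,\cdot)=0$.
> 2. With probability $1-1/(4\kappa^2)$, submit $\pi_k$ and set $g_k=0$.
> 3. Otherwise, draw $h\in[H]$ uniformly. For each node $v$ of layer $h$, independently draw $a_v\sim\rho(\cdot\mid v)$ and a uniform sign $\sigma_v$. Submit the policy that follows $\rho$ before layer $h$, plays $a_v$ at the nodes with $\sigma_v=1$, and follows $\pi_k$ elsewhere. Set $g_k(v,a_v)=8\kappa^2H\sigma_vL_k$ for $v$ in layer $h$, and set all other coordinates to zero.
> 4. Add $g_k$ to $W$. If $\eta\|W^+-\kappa^4W^-\|\ge1/8$, add $\eta(W^+-\kappa^4W^-)/y_j$ to $\Theta$ and end the epoch.

**Theorem 6.** If $T\ge(64\kappa)^2$, Algorithm 1 satisfies
$$\mathbb E[\mathrm{Reg}(\pi)]\le H+\kappa^3H^2\sqrt{|S|T}\;n(\log T+401).$$

**Proof.** Changing $\sigma_v$ changes the submitted policy only at $v$. This node is reached with probability $x^\rho(v)$ and is followed by $\pi_k$. Hence
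$$\mathbb E_k[g_k]=x^\rho\Delta_k,\qquad\mathbb E_k\|g_k\|^2\le16\kappa^2H^4|S|.$$

By step 1 and (1), $W^-\cdot\mathbb E_k[g_k]=0$. Also $\|(W+g_k)^-\|^2\le\|W^--g_k\|^2$. Writing $W_j$ for the final value of $W$ in epoch $j$, we obtain
$$\mathbb E\sum_j\|W_j^-\|^2\le16\kappa^2H^4|S|T. \tag{5}$$

Given $h$, step 3 amounts to playing $\rho$ before layer $h$, then $(\rho+\pi_k)/2$, and then $\pi_k$. By (1), the expected loss of episode $k$ therefore exceeds $V_k(\pi_k)$ by $c\cdot\mathbb E_k[g_k]/(4\kappa^2)$. Here $c(e)=(H-h+\frac12)/H\in[0,1]$ for $e$ in layer $h$. With $\rho_j$ the roll-in of epoch $j$, (4) gives
$$\mathbb E[\mathrm{Reg}(\pi)]\le H+\mathbb E\sum_j\Big(\frac{\|W_j^+\|_1}{4\kappa^2}-\frac u{x^{\rho_j}}\cdot W_j\Big).$$

Let $p_j=\eta W_j^+$ and $q_j=\eta\kappa^4W_j^-$. Since $u/x^{\rho_j}$ is within a factor $\kappa^2$ of $\hat u/y_j$,
$$\eta\kappa^2\big(\mathbb E[\mathrm{Reg}(\pi)]-H\big)\le\mathbb E\sum_j\Big(\tfrac14\|p_j\|_1-\hat u\cdot\frac{p_j-q_j}{y_j}\Big).$$
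One episode changes the norm in step 4 by at most $\eta\kappa^4\|g_k\|\le8\kappa/\sqrt T\le1/8$. Thus $\|p_j-q_j\|\le1/4$, which implies $2\|p_j-q_j\|^2\le\frac12(\|p_j\|_1+\|q_j\|_1)$. By Lemma 1(b), the last sum is at most
$$n\log T+\sum_j\Big(\tfrac32\|q_j\|_1-\tfrac14\|p_j\|_1\Big).$$

A completed epoch has $\|p_j\|_1+\|q_j\|_1\ge1/8$. Its summand is therefore at most
$$\tfrac74\|q_j\|_1-\tfrac1{32}\le25\|q_j\|_1^2\le25n\|q_j\|^2.$$
The last epoch obeys the same bound with $1/32$ added. Finally, (5) and the choice of $\eta$ give $\mathbb E\sum_j\|q_j\|^2\le16$. ∎

### 4.2 Optimal Approach via Momentum Bets

Algorithm 1 examines one layer at a time and resets its statistics in every epoch. Our second algorithm avoids both inefficiencies. It must then handle a ratio that changes in every episode.

Number the episodes of an epoch $0,1,2,\dots$. For $i=0,\dots,D-1$, the *blocks of level* $i$ are the intervals $[b2^i,(b+1)2^i)$ with $b=0,1,\dots$. One block of level $D-1$ contains the whole epoch. The algorithm produces a vector $w_k$ in each episode. Let $w_B$ be the sum of these vectors over the episodes of block $B$ played so far. Define the *energy* of the epoch and the *momentum* before episode $k$ by
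$$\mathcal E=\sum_B\|w_B\|^2,\qquad M_k=\sum_{B\ni k}w_B,$$
where both sums range over all levels. Episode $k$ changes the energy by exactly
$$2M_k\cdot w_k+D\|w_k\|^2. \tag{6}$$

> **Algorithm 2: MDM via Momentum Bets**
>
> Set $G=H\sqrt{8N}$, $\eta=\sqrt{n/T}/G$ and $\Theta=0$. At the start of each epoch, set $\bar y=y(\Theta)$ and reset the blocks. In each episode $k$:
>
> 1. Let $y_k=y(\Theta)$, let $\pi_k$ be its policy, and flip a fair coin.
> 2. *Heads (measure).* Draw $a_v\sim\pi_k(\cdot\mid v)$ independently for all nodes, and submit this deterministic policy. Set $g_k(v,a)=2L_k(\mathbb I\{a_v=a\}-\pi_k(a\mid v))$.
> 3. *Tails (bet).* Let $\theta_k=-M_k\bar y/y_k$ and draw $v\in[H]\times S$ uniformly. Submit $\pi_k$ with each $\pi_k(a\mid v)$ multiplied by $1+\theta_k(v,a)-\sum_b\pi_k(b\mid v)\theta_k(v,b)$. Make no change if $v$ was discarded. Set $g_k=0$.
> 4. Add $\eta g_k/y_k$ to $\Theta$, and set $w_k=\eta\bar yg_k/y_k$.
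> 5. If $\mathcal E\ge1/(64D)$, subtract the bonus $\alpha/\bar y$ from $\Theta$ and end the epoch.

The guarantee includes an extra term on the left, which the reduction will use.

**Theorem 7.** Suppose that $\kappa\le1+\varepsilon_T$ and $T\ge256D^2n$. Over any fixed number of episodes up to $T$, Algorithm 2 satisfies
$$\mathbb E\Big[\mathrm{Reg}(\pi)+\frac\alpha{6\eta}\max_k\Big\|\frac{\hat x^\pi}{y_k}\Big\|_1\Big]\le H+H^2|S|\sqrt{8|A|T}\,(\log T+D+3).$$

**Proof.** *Stability.* Before each episode, $\mathcal E<1/(64D)$. The top-level block sum is $\bar y$ times the change in $\Theta$ since the epoch began. Lemma 1(a) therefore gives
$$\tfrac34\le y_k/\bar y\le\tfrac54. \tag{7}$$
By Cauchy–Schwarz, $\|M_k\|\le\sqrt{D\mathcal E}\le1/8$. So $\|\theta_k\|_\infty\le1/6$, and step 3 submits a valid policy.

Next, $\|g_k\|\le G$, so $\|w_k\|\le2\eta G\le1/(8D)$. An episode raises $\sqrt{\mathcal E}$ by at most $\sqrt D\|w_k\|$. The final energy of epoch $j$ thus satisfies
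$$\mathcal E_j\le1/16. \tag{8}$$

*Decomposition.* A node is visited at most once, so drawing the actions in advance does not change the law of the trajectory. By (2), $\mathbb E_k[g_k]=x^{\pi_k}\Delta_k$. Again by (2), the expected loss of episode $k$ is
$$V_k(\pi_k)+\frac{\theta_k\cdot\mathbb E_k[g_k]}{2N}=V_k(\pi_k)-\frac{\mathbb E_k[M_k\cdot w_k]}{2N\eta}.$$
Let $\phi_k=y_k/x^{\pi_k}$ be the unknown ratio, and let $\zeta_k=(\hat u-u\phi_k)/\bar y$. Both are determined before episode $k$, and $u\cdot\Delta_k=\mathbb E_k[(u\phi_k)\cdot(g_k/y_k)]$. Hence (4) gives
$$\eta\,\mathbb E[\mathrm{Reg}(\pi)]\le\eta H+\mathbb E\Big[\underbrace{-\eta\sum_k\hat u\cdot\frac{g_k}{y_k}}_{\rm(I)}+\underbrace{\sum_k\zeta_k\cdot w_k}_{\rm(II)}+\underbrace{\frac{-1}{2N}\sum_kM_k\cdot w_k}_{\rm(III)}\Big].$$
We bound the three terms on every sample path. Let $J$ be the number of epochs, and let $U_j=\|\hat u/\bar y\|_1$ in epoch $j$.

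*Term (I).* Apply Lemma 1(b) to all the updates of $\Theta$, including a bonus at the end of the last epoch. An update in step 4 has $y_k\cdot\lambda=\eta\sum_eg_k(e)=0$ and $\|y_k\lambda\|^2\le n/T$.

At a bonus step, the current point $y$ satisfies $y\le\frac32\bar y$, by (8) and Lemma 1(a). So $\|y\lambda\|\le\frac32\alpha\sqrt n\le\frac14$, and the step contributes at most $\frac92\alpha^2n+\frac32\alpha n\le2\alpha n$. Therefore
$${\rm(I)}\le n\log T+2n+2\alpha nJ-\alpha\sum_jU_j.$$

*Term (II).* By Lemma 9 below, ${\rm(II)}\le\frac\alpha2\sum_jU_j$.

*Term (III).* Every epoch but the last has $\mathcal E_j\ge1/(64D)$, and $\sum_k\|w_k\|^2\le4n$. By (6),
$${\rm(III)}=-\frac1{4N}\Big(\sum_j\mathcal E_j-D\sum_k\|w_k\|^2\Big)\le-\frac{J-1}{256DN}+Dn=-2\alpha n(J-1)+Dn.$$

The bets thus pay for all the bonuses but one, however many epochs there are. The three terms sum to at most
$$n(\log T+D+3)-\frac\alpha2\sum_jU_j.$$
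By (7) and $\hat u\ge\hat x^\pi/2$, we have $\sum_jU_j\ge\frac38\max_k\|\hat x^\pi/y_k\|_1$. Dividing by $\eta$ and using $n/\eta=H^2|S|\sqrt{8|A|T}$ completes the proof. ∎

It remains to bound the bias. We first show that a ratio that is close to one for all policies also varies slowly with the policy.

**Lemma 8.** Suppose that (3) holds with $\kappa\le1+\varepsilon$, and let $\phi^\pi(v)=\hat x^\pi(v)/x^\pi(v)$. If $\pi,\pi'$ are positive policies with $|\pi'-\pi|\le t\pi$ for some $t\in[0,1]$, then
$$|\phi^{\pi'}(v)-\phi^\pi(v)|\le4H\varepsilon t.$$

**Proof.** Assume $t>0$. By changing one layer at a time, it suffices to prove the bound $4\varepsilon t$ for policies that differ in a single layer.

Write $\pi'=(1-t)\pi+t\pi''$. Then $\pi''$ is a policy, it is at most $2\pi$ in that layer, and it equals $\pi$ elsewhere. Hence $x^{\pi''}(v)\le2x^\pi(v)$. Both $x(v)$ and $\hat x(v)$ are affine in the policy of one layer. So $\phi^{\pi'}(v)$ is a convex combination of $\phi^\pi(v)$ and $\phi^{\pi''}(v)$, where the latter has weight
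$$\frac{t\,x^{\pi''}(v)}{(1-t)x^\pi(v)+t\,x^{\pi''}(v)}\le2t.$$
If this weight is zero, there is nothing to prove. Otherwise, the two ratios differ by at most $2\varepsilon$. ∎

**Lemma 9.** In every epoch $j$, $\sum_k\zeta_k\cdot w_k\le3H\varepsilon_TU_j=\frac\alpha2U_j$.

**Proof.** Write $\varepsilon=\varepsilon_T$ and number the episodes of the epoch from zero. Since $u\phi_k$ is within a factor $(1+\varepsilon)^2$ of $\hat u$, we have $\|\zeta_0\|\le3\varepsilon U_j$.

Let $B,B'$ be the left and right halves of a block. Let $b,b'$ be their first episodes, and suppose that $b'$ belongs to the epoch. Then $\|w_B\|\le1/8$, and $\Theta$ changes by $w_B/\bar y$ between these two episodes. By (7) and Lemma 1(a),
$$\|y_{b'}/y_b-1\|_\infty\le\tfrac52\|w_B\|\le\tfrac13.$$
A relative change of $r\le1/3$ in $y$ changes its policy by a relative amount of at most $2r/(1-r)\le3r$. So $|\pi_{b'}-\pi_b|\le8\|w_B\|\,\pi_b$. Lemma 8 and $u\le2\hat u$ now give
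$$\|\zeta_{b'}-\zeta_b\|\le64H\varepsilon U_j\|w_B\|.$$

Telescope $\zeta_k-\zeta_0$ along the first episodes of the nested blocks that contain $k$. An increment is nonzero only when the smaller block is a right half. Summing over $k$,
$$\sum_k\zeta_k\cdot w_k=\zeta_0\cdot\sum_kw_k+\sum_{(B,B')}(\zeta_{b'}-\zeta_b)\cdot w_{B'}.$$
Each block occurs in at most one pair $(B,B')$, so $\sum\|w_B\|\|w_{B'}\|\le\mathcal E_j/2$. By (8), the right-hand side is at most
$$3\varepsilon U_j\sqrt{\mathcal E_j}+32H\varepsilon U_j\mathcal E_j\le(\tfrac34+2H)\,\varepsilon U_j\le3H\varepsilon U_j.\qquad∎$$

## A Reduction Algorithm

Let $T_0=\lceil K/H^2\rceil$, and let $D_0,\eta_0,\alpha_0$ be the parameters of Algorithm 2 for $T=T_0$. Set
$$\gamma=\frac{\varepsilon_K}{12H},\qquad\beta=\frac{\log(8n|S|K)}{\gamma^2},\qquad m_2=\Big\lceil\frac{96H|S|\beta K\eta_0}{\alpha_0}\Big\rceil.$$
Note that $m_2\le\mathrm{poly}\cdot\sqrt K$. From here on, poly denotes a polynomial in $H,|S|,|A|,\log K$. Call the budget *ample* if
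$$\lceil\sqrt K\rceil+Hm_2\le m,\qquad m_2\le T_0,\qquad T_0\ge256D_0^2n.$$
Let $m_1=\lceil\sqrt K\rceil$ if the budget is ample, and $m_1=m$ otherwise.

To *learn* a pair $e$ from a batch of recorded episodes, count the visits $X_e$ to $e$ and the traversals $X_{e,s'}$ of each of its edges. If an edge is not yet kept and $X_{e,s'}\ge\beta$, keep it and set $\hat P(s'\mid e)=X_{e,s'}/X_e$.

> **Algorithm 3: Reduction from a Trajectory Budget to MDM**
>
> Start with no kept edges and $\hat P=0$. Truncate every submitted policy according to the currently kept edges.
>
> 1. For $h=1,\dots,H-1$ and each pair $e$ of layer $h$, record $\lfloor m_1/n\rfloor$ episodes of a policy that maximizes $\hat x^\pi(e)$. Learn $e$ from this batch.
> 2. If the budget is ample, then for $h=1,\dots,H-1$, run a fresh copy of Algorithm 2 with $T=T_0$ for $m_2$ recorded episodes. Learn every pair of layer $h$ from this batch.
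> 3. Run a fresh copy of Algorithm 2 with $T=K$ for the remaining episodes, recording nothing.

## B Deferred Proofs

### B.1 Proof of Lemma 1

Let $y'=y(\Theta+\lambda)$, $b=y'/y-1$ and $\nu=\|y\lambda\|$. Adding the first-order optimality conditions at $y$ and $y'$ gives
$$\sum_e\frac{b(e)^2}{1+b(e)}\le-\lambda\cdot(y'-y)\le\nu\|b\|.$$
The left side is at least $\|b\|^2/(1+\|b\|)$. Hence $\|b\|\le\nu/(1-\nu)\le2\nu$, which is (a).

For (b), the be-the-leader inequality gives
$$\sum_t\lambda_t\cdot(y_{t+1}-\hat u)\le\sum_e\log\frac{y_1(e)}{\hat u(e)}\le n\log T,$$
and (a) gives $\lambda_t\cdot(y_t-y_{t+1})\le2\|y_t\lambda_t\|^2$. ∎

Part (a) also shows that an update at most halves any coordinate. All random variables in Section 4 are therefore bounded, and their expectations exist.

### B.2 Proof of Theorem 2

We may assume that $T=K$ satisfies the threshold in Theorem 7, since otherwise the bound $HK$ suffices. Fix a best policy $\pi^\star$ in hindsight. It is not random, because the adversary is oblivious.

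**The model is accurate.** Let $X$ be a sum of adapted indicators, and let $\mu$ be the sum of their conditional means. Since $e^z\le1+z+z^2$ for $|z|\le1$, both $\exp(\pm\gamma(X-\mu)-\gamma^2\mu)$ have expectation at most one. Thus
$$|X-\mu|\le\gamma(\mu+\beta) \tag{9}$$
except with probability $2e^{-\gamma^2\beta}$. The algorithm uses at most $4n|S|$ counts, so (9) holds for all of them with probability at least $1-1/K$. Call this the good event.

By (9), $X\ge\beta$ implies $e^{-3\gamma}\le X/\mu\le e^{3\gamma}$, while $X<\beta$ implies $\mu\le2\beta$. Also $\mu_{e,s'}=\mu_eP(s'\mid e)$. Hence every kept edge satisfies $e^{-6\gamma}\le\hat P/P\le e^{6\gamma}$. Multiplying along paths shows that the truncated MDP always satisfies (3), with
$$\kappa\le e^{6\gamma H}\le1+\varepsilon_K\le1+\varepsilon_{T_0}.$$
Moreover, an edge that is still not kept after $e$ has been learned from a batch satisfies
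$$\mu_eP(s'\mid e)\le2\beta. \tag{10}$$

Let $x^\pi$ denote occupancy in the truncated MDP. The probability that $\pi^\star$ leaves the kept edges is
$$\delta=\sum_{(e,s')\text{ not kept}}x^{\pi^\star}(e)P(s'\mid e). \tag{11}$$
Truncation changes the expected loss of $\pi^\star$ by at most $H\delta$ per episode. Keeping more edges can only decrease $\delta$. Occupancies in layer $h$ depend only on the edges of earlier layers.

**Stage 1.** The batch for $e$ uses a maximizer of $\hat x^\pi(e)$, and $\kappa\le2$. So $\mu_e\ge\lfloor m_1/n\rfloor\,x^{\pi^\star}(e)/4$. By (10) and (11), at the end of this stage
$$\delta\le C/m_1,\qquad\text{where }C=16n^2|S|\beta.$$
This bound holds trivially if $m_1<n$.

**If the budget is not ample.** The failure of any of the three conditions, together with $m\le K$, implies $m\le\mathrm{poly}\cdot\sqrt K$. Apply Theorem 7 to stage 3, conditionally on stage 1. The failure of the good event contributes at most $H$, so
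$$\mathbb E[\mathrm{Reg}_K]\le Hm+O\big(H^2|S|\sqrt{|A|K}\log K\big)+HCK/m+H.$$
Since $Hm\le\mathrm{poly}\cdot K/m$, this proves the claim.

**If the budget is ample.** In run $h$ of stage 2, let $Z_h=\max_k\|\hat x^{\pi^\star}/y_k\|_1$. The measuring episodes alone give $\mu_e\ge\frac14\sum_ky_k(e)$. The edges of layers before $h$ are already final when this run begins. By (10) and the convexity of $1/y$, layer $h$ contributes at most
$$16|S|\beta\sum_e\frac{\hat x^{\pi^\star}(e)}{\sum_ky_k(e)}\le\frac{16|S|\beta}{m_2}Z_h$$
to the final value of $\delta$. By the choice of $m_2$, on the good event the cost of truncation in stage 3 is at most
$$HK\delta\le\sum_h\frac{\alpha_0}{6\eta_0}Z_h.$$

The terms on the right are exactly the extra terms in Theorem 7. Apply that theorem to each run conditionally on its past, on the event that (9) has held so far. The extra terms are nonnegative, so they may be dropped if (9) fails later. The remaining contributions to the expected regret are:

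- at most $H\lceil\sqrt K\rceil$ from stage 1;
- $H\cdot O(H^2|S|\sqrt{|A|T_0}\log K)$ from the runs of stage 2;
- at most $H^2m_2C/\sqrt K\le\mathrm{poly}$ from truncation during stage 2;
- $O(H^2|S|\sqrt{|A|K}\log K)$ from stage 3;
- at most $H$ from the failure of the good event.

Since $T_0\le2K/H^2$ and $K/m\ge1$, the regret bound follows. In both cases the algorithm records at most $\min\{m,\mathrm{poly}\cdot\sqrt K\}$ episodes. The running time is treated in Appendix C. ∎

### B.3 Proof of Corollary 5

For (a), take the model with uniform transitions. It has $\hat x^\pi(v)=1/|S|\in[p_0,1]$ beyond the first layer, so (3) holds with $\kappa=1/p_0$. Apply Theorem 4(i).

For (b), keep the edges with $\hat P\ge\xi^2/\gamma^2$ and truncate. Kept edges satisfy $(1-\gamma)^2\hat P\le P\le(1+\gamma)^2\hat P$, so $\kappa\le1+\varepsilon_K$. Every other edge has $P\le4\xi^2/\gamma^2$, so $\delta\le4H|S|\xi^2/\gamma^2$. Apply Theorem 4(ii). ∎

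### B.4 Proof of Theorem 3

Both constructions are random. A fixed hard instance then exists by averaging.

**Part (i).** Following Cohen et al. (2017), we add the same noise to all steps of an episode. Let all transitions be uniform, and give each node $v$ beyond the first layer an independent uniform good action $a^\star(v)$. Set
$$\sigma=\frac1{12\log K},\qquad\vartheta=\frac{|S|}{18}\sqrt{\frac{|A|}K}\le\frac1H,\qquad\omega=\vartheta H\sigma\le\sigma.$$
Every step of episode $k$ has loss $Y_k$, reduced by $\omega$ if a good action is played. The $Y_k$ are independent Laplace variables with mean $1/2$ and scale $\sigma$, clipped to $[1/4,3/4]$. The probability that any clipping occurs is at most $K^{-2}$, so we first analyze the unclipped observations.

Fix $v$ and the good actions at all other nodes. Let $\mathbb P_a$ be the law of the interaction when $a^\star(v)=a$, and let $\mathbb P_0$ be the law when $v$ has no good action. Let $q_{k,a}$ be the probability that the $k$-th submitted policy visits $(v,a)$. Then $\sum_aq_{k,a}=1/|S|$.

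Given a trajectory $\tau$, the total loss is Laplace with scale $H\sigma$. Write $f_\tau$ and $f'_\tau$ for its densities under $\mathbb P_0$ and $\mathbb P_a$. They coincide unless $\tau$ contains $(v,a)$, in which case $|f_\tau-f'_\tau|\le2\vartheta f'_\tau$. Since KL divergence is at most $\chi^2$ divergence, a recorded episode contributes at most $4\vartheta^2q_{k,a}$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$.

Any two of the densities $f'_\tau$ are within a factor $\exp(\vartheta H)\le3$ of each other. So their averages over $\tau$ satisfy $|f-f'|\le6\vartheta q_{k,a}f'$. An unrecorded episode therefore contributes at most $36\vartheta^2q_{k,a}/|S|$. By the chain rule,
$$\frac1{|A|}\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{\vartheta^2}{|A|}\Big(\frac{36K}{|S|^2}+\frac{4m}{|S|}\Big)\le\frac18.$$

Let $F_{v,a}=\frac{|S|}K\sum_kq_{k,a}$, so that $\sum_aF_{v,a}=1$. By Pinsker's inequality, and accounting for clipping,
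$$\mathbb E[F_{v,a^\star(v)}]\le\frac1{|A|}+\frac14+\frac1{K^2}\le\frac78.$$
The regret equals $\frac{\omega K}{|S|}\sum_v(1-F_{v,a^\star(v)})$. Its expectation is at least $(H-1)\omega K/8$, as claimed.

**Part (ii).** We place a combination lock, the kind of obstruction behind exponential lower bounds without trajectories, after a rare transition. Use two states, live and dead. The first step leads to the live state with probability $p=1/(32m)$. At steps $2,\dots,H$, the process stays live as long as its actions match a uniformly random password $a^\star\in A^{H-1}$. The dead state is absorbing.

Only step $H$ has a loss. It is Bernoulli with mean $1/4$ if the process is live and completes the password, and with mean $1/2$ otherwise, independently across episodes.

Let $\psi_k(a^\star)$ be the probability that the $k$-th submitted policy plays $a^\star$ when shown only live states. These probabilities sum to one over all passwords. Let $\mathbb P_0$ be the law of the interaction when $p=0$.

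A recorded episode contributes $-\log(1-p)\le2p$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_{a^\star})$. An unrecorded episode reveals a Bernoulli variable with mean $\frac12-p\psi_k(a^\star)/4$, and contributes at most $p^2\psi_k(a^\star)/4$. Averaged over passwords, the divergence is at most
$$2pm+\frac{Kp^2}{4|A|^{H-1}}\le\frac18.$$
Pinsker's inequality gives $\mathbb E[\frac1K\sum_k\psi_k(a^\star)]\le\frac12+\frac14$. The expected regret against the policy that plays the password is therefore at least $Kp/16=K/(512m)$.This argument uses only that the average over passwords of $\psi_k$ is $|A|^{-(H-1)}$, so it applies to history-dependent policies as well. ∎

## C Efficient Implementation

Stage 1 of Algorithm 3 uses dynamic programming. Algorithm 2 stores only its $D$ current block sums and updates the energy by (6). The only other nontrivial operation is computing $y(\Theta)$, which minimizes a self-concordant function of at most $n$ variables subject to linear equations.

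The damped Newton method reaches coordinatewise relative error $\xi$ in a number of steps linear in the initial objective gap and in $\log(1/\xi)$ (Nemirovski, 2004). For the first call, start from the occupancy of the uniform policy. It dominates $|A|^{-H}$ times every point of $\mathcal X$, so the gap is at most $nH\log|A|$. For later calls, start from the previous point. The gap is then $O(1)$ by Lemma 1(a).

The analysis above uses exact minimizers. With feasible approximations, the bounds on coordinatewise movement gain an additive $O(\xi)$. Each summand in Lemma 1(b) gains $O(\xi\sqrt n)$, and the bound in Lemma 9 gains $O(\xi\sqrt T\,H\varepsilon_TU_j)$. An inverse-polynomial $\xi$ therefore affects only the absolute constants, and the total running time is polynomial in $H,|S|,|A|$ and $K$.
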